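# *Collapse-Proof* Embeddings by Reflection: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the embedding theorem of Sansone, Lebailly and Tuytelaars for non-contrastive self-supervised learning, together with the optimality conditions on which it rests. The loss equals a constant plus a nonnegative combination of Kullback-Leibler divergences, which yields all three conditions at once, with no Lagrangian. The projector gives two distinct embeddings the same output exactly when they are mirror images in one fixed hyperplane. An optimal embedding is therefore a rescaled dictionary code or its mirror image, which is the theorem. This description also gives the exact covariance spectrum of every optimal batch under a uniform prior.

## 1 Introduction

Non-contrastive self-supervised learning (SSL) trains an encoder to agree on two views of the same input. A constant encoder agrees perfectly, so every such method needs a defence against collapse. *CPLearn* (Sansone et al., 2025) combines a two-term loss with a frozen dictionary of codes. Its main guarantee, the embedding theorem, says that each optimal embedding is an explicit combination of the codes, governed by a coefficient with two admissible values.

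The published argument has two stages. The optimality conditions are derived from a Lagrangian with three families of multipliers, its dual function, a case analysis of the Karush-Kuhn-Tucker (KKT) conditions and a second constrained problem. The embedding is then expanded in the dictionary basis, a system of softmax equations is solved for its coefficients, and the result is inserted into the norm constraint to obtain a quadratic equation.

In this work, we replace the first stage by one identity and the second by a symmetry. Our contributions are the following:

- We prove the embedding theorem under its original hypotheses, without solving for any coefficient. Its two cases turn out to be a code and the reflection of that code.
- We derive the optimality conditions from linearity and Gibbs' inequality, so that no result of the original paper is assumed.
- We recover the three original corollaries and extend them to batches in which both cases of the theorem occur.

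Earlier work is discussed in §2. In §3, we recall the method, state the results and explain their scope, and §4 concludes. Appendices A and B contain the complete argument from the loss to the theorem. Appendices C and D concern only the corollaries.

## 2 Related Work

Our argument draws on analyses of cluster-based objectives and on elementary properties of the softmax.

**Minima of cluster-based objectives.** The closest work is Sansone et al. (2025), to whom the embedding theorem, the three optimality conditions and the lower bound on the loss are due. We know of no other proof of their theorem. Sansone (2023, Proposition 2.1) bounds the same two loss terms on the full probability simplex by splitting cross-entropy into entropy and divergence. Related non-collapse guarantees for a different loss appear in Amrani et al. (2022). On the truncated simplex needed here, Sansone et al. (2025) apply this splitting to the prediction itself, which leaves a constrained entropy minimization to be solved. We first write the prediction as a mixture of vertices and apply the splitting to each vertex. All vertices have the same entropy, so that problem disappears.

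**Smoothed targets and softmax geometry.** The vertices of the truncated simplex are the targets used in label smoothing, where linearity of cross-entropy in the target is a familiar tool (Szegedy et al., 2016; Goibert & Dohmatob, 2019). Shift invariance of the softmax is classical (see Gao & Pavel, 2017), and the centered logits of a smoothed target are recorded, for instance, by Beggas (2026, Appendix E). The mirror map below is a reflection in the form of Householder (1958). Like the original proof, ours must use both the softmax output and the norm of the embedding. The difference is that we compare the embedding with a solution known in advance, namely the code itself.

## 3 Method and Properties

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_j$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The rows $\mathbf h_i,\mathbf p_i,\mathbf p_i'$ of $\mathbf H,\mathbf P,\mathbf P'$ and the columns $\mathbf w_j$ of $\mathbf W$ are all treated as column vectors. For probability vectors, let
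$$CE(\mathbf a,\mathbf b)=-\sum_k a_k\log b_k,\qquad H(\mathbf a)=CE(\mathbf a,\mathbf a),\qquad KL(\mathbf a\|\mathbf b)=CE(\mathbf a,\mathbf b)-H(\mathbf a),$$
with $0\cdot\infty=0$. We use two textbook facts.

- *Gibbs' inequality:* $KL(\mathbf a\|\mathbf b)\ge0$, with equality if and only if $\mathbf a=\mathbf b$ (Cover & Thomas, 2006, Theorem 2.6.3).
- *Shift property:* $\mathrm{Softmax}(\mathbf x)=\mathrm{Softmax}(\mathbf y)$ if and only if $\mathbf x-\mathbf y$ is a multiple of $\mathbf 1$. Both statements say that $(e^{x_k})_k$ and $(e^{y_k})_k$ are proportional.

**Overview of *CPLearn*.** A backbone maps two views of $n$ inputs to representations $\mathbf Z,\mathbf Z'\in\mathbb R^{n\times f}$. Given a dictionary $\mathbf W\in\mathbb R^{f\times c}$ of $c$ codes and a constant $0<\epsilon<1/c$, the projector computes
$$\mathbf H=\sqrt{f/n}\cdot\text{L2-norm}(\text{Bn}(\text{Linear}(\mathbf Z))),\qquad \mathbf P=\mathrm{Softmax}(\mathbf H\mathbf W/\tau),\tag{1}$$
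and likewise $\mathbf H',\mathbf P'$. Here Bn is batch normalization, L2-norm and Softmax act on rows, and
$$\tau=\frac{f}{\sqrt n\,\lambda},\qquad \lambda=\log\frac{1-\epsilon(c-1)}{\epsilon}.$$
In terms of the rescaled embeddings $\mathbf u_i=\sqrt n\,\mathbf h_i$, Eq. 1 gives
$$\|\mathbf u_i\|^2=f,\qquad \mathbf p_i=\pi(\mathbf u_i),\qquad\text{where }\ \pi(\mathbf u)=\mathrm{Softmax}\big(\tfrac{\lambda}{f}\mathbf W^T\mathbf u\big).\tag{2}$$
For a weight $\beta>0$ and a prior probability vector $\mathbf q$, the loss is
$$\mathcal L=\frac\beta n\sum_{i=1}^n CE(\mathbf p_i,\mathbf p_i')+CE(\mathbf q,\bar{\mathbf p}),\qquad \bar{\mathbf p}=\frac1n\sum_{i=1}^n\mathbf p_i.\tag{3}$$

### 3.1 Minima of the Loss Function

As in the original analysis, the backbone has unlimited capacity, and the predictions are treated as free probability vectors with entries at least $\epsilon$. The upper bound $1-\epsilon(c-1)$ on the entries is then automatic. This truncated simplex has the vertices
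$$\mathbf v_j=\epsilon\mathbf 1+(1-c\epsilon)\mathbf e_j,\qquad j\in[c],$$
whose common entropy is
$$\eta=-(1-\epsilon(c-1))\log(1-\epsilon(c-1))-\epsilon(c-1)\log\epsilon.$$
The following lemma, which also allows $\epsilon=0$, is proved in Appendix A.

> **Lemma 1 (Minima).** Let $0\le\epsilon<1/c$, and let $\mathbf p_i,\mathbf p_i',\mathbf q$ be probability vectors with entries at least $\epsilon$. Then $\mathcal L\ge\beta\eta+H(\mathbf q)$, with equality if and only if the following *optimality conditions* hold:
>
> - **Invariance.** $\mathbf p_i=\mathbf p_i'$ for every $i$.
> - **Extrema.** Every $\mathbf p_i$ equals exactly one of $\mathbf v_1,\dots,\mathbf v_c$.
> - **Matched prior.** $\bar{\mathbf p}=\mathbf q$.
>
> In that case, exactly $n_j=n(q_j-\epsilon)/(1-c\epsilon)$ of the $\mathbf p_i$ equal $\mathbf v_j$. The conditions can be met if and only if every $n_j$ is an integer, and they then characterize the global minima.

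Intuitively, $\mathbf p_i$ is a mixture of vertices, and the first loss term pulls $\mathbf p_i'$ towards every vertex in that mixture. It can coincide with all of them only if there is just one. Invariance and extrema thus have a single cause.

### 3.2 Properties of the Projector

Suppose from now on that $c=f$ and $\mathbf W^T\mathbf W=f\mathbf I$. The geometry of the projector is governed by the *mean code*
$$\mathbf m=\frac1c\sum_{k=1}^c\mathbf w_k .$$
We can now state Theorem 1 of Sansone et al. (2025), with its geometric form added as Eq. 5. The proof is in Appendix B.

> **Theorem 1 (Embedding).** Consider the projector of Eq. 1 with $c=f>2$ and $\mathbf W^T\mathbf W=f\mathbf I$, and suppose that the optimality conditions hold. Then for every $i\in[n]$ there is a unique $j\in[c]$ such that
> $$\mathbf h_i=\alpha_{ij}\mathbf w_j+\Big(\alpha_{ij}-\frac1{\sqrt n}\Big)\sum_{k\ne j}\mathbf w_k,\qquad \alpha_{ij}\in\Big\{\frac1{\sqrt n},\ \Big(1-\frac2c\Big)\frac1{\sqrt n}\Big\}.\tag{4}$$
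> Equivalently,
> $$\sqrt n\,\mathbf h_i\in\{\mathbf w_j,\ \mathbf w_j-2\mathbf m\}.\tag{5}$$

The softmax determines all of an embedding except its component along $\mathbf m$, and the norm determines that component up to sign. As the proof shows, $\mathbf m$ is a unit vector with $\mathbf m^T\mathbf w_j=1$. Hence $\mathbf w_j-2\mathbf m=\mathbf R\mathbf w_j$, where
$$\mathbf R=\mathbf I-2\mathbf m\mathbf m^T$$
is the reflection in the hyperplane orthogonal to $\mathbf m$. We say that $\mathbf h_i$ is *assigned* to code $j$, and that it is *reflected* in the second case of Eq. 5.

Three corollaries follow, each under the hypotheses of the theorem.

**Corollary 1 (Alignment).** *If $\mathbf h_i$ is assigned to code $j$, then $\cos(\mathbf h_i,\mathbf w_j)\in\{1,1-2/c\}$. In particular, the angle between them tends to zero as $c\to\infty$.*

*Proof.* Both $\mathbf u_i$ and $\mathbf w_j$ have squared norm $c$, and by Eq. 5 their inner product is $c$ or $c-2$. ∎

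Following the original paper, we call $\mathbf H^T\mathbf H$ the covariance and $\mathbf H\mathbf H^T$ the adjacency matrix. That paper computes both when no embedding is reflected. Appendices C and D remove this restriction.

**Corollary 2 (Covariance).** *Let $\mathbf q$ be uniform. Let $\theta_j$ be the fraction of reflected embeddings among those assigned to code $j$, and set $\bar\theta=\frac1c\sum_j\theta_j$ and $\sigma^2=\frac1c\sum_j(\theta_j-\bar\theta)^2$. The eigenvalues of $\mathbf H^T\mathbf H$ are $1+2\sigma$, $1-2\sigma$ and $c-2$ ones. In particular, $\mathbf H^T\mathbf H=\mathbf I$ if and only if all $\theta_j$ are equal, as happens when no embedding is reflected.*

At most one dimension can therefore collapse. This does happen if $c$ is even and exactly half of the clusters are entirely reflected, the others not at all, since then $\sigma=1/2$.

**Corollary 3 (Adjacency).** *Let $\mathbf h_i,\mathbf h_l$ be assigned to codes $j,k$. Then $n\,\mathbf h_i^T\mathbf h_l$ equals $f\delta_{jk}-2$ if exactly one of them is reflected, and $f\delta_{jk}$ otherwise. In particular, if $\mathbf q$ is uniform and no embedding is reflected, sorting the batch by code makes $\mathbf H\mathbf H^T$ block-diagonal, with $c$ blocks of size $n/c$.*

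### 3.3 Practical Considerations

The original Lemma 1 does not mention integrality of the $n_j$, but its conclusion requires it, because the $n_j$ count data points. For a uniform prior, it means that $c$ divides $n$. This adds no hypothesis to Theorem 1, whose premise already implies it.

The floor $p_{ij}\ge\epsilon$ is an assumption of the lemma, here as in the original, and the projector does not enforce it. For example, when $c>2$ the first entry of $\pi(-\mathbf w_1)$ is
$$\frac1{1+(c-1)e^\lambda}<\frac1{e^\lambda+c-1}=\epsilon.$$
Finally, the theorem concerns an exactly orthogonal square dictionary and L2 normalization. We make no claim about the overcomplete random dictionaries or the hyperbolic tangent activation used in the experiments of Sansone et al. (2025).

## 4 Conclusions

We have derived the embedding theorem of *CPLearn* from its loss using Gibbs' inequality, the shift property of the softmax and Pythagoras' theorem. The second case of the theorem is the mirror image of the first, and it affects at most two eigenvalues of the covariance. A natural next question is what replaces this symmetry when the dictionary is overcomplete.

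## References

Amrani, E., Karlinsky, L., and Bronstein, A. Self-supervised classification network. In *ECCV*, 2022. arXiv:2103.10994.

Beggas, M. The geometry of multiclass classification: From primal-dual probability coordinates to Euclidean realization. arXiv:2611.35070, 2026.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Gao, B. and Pavel, L. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.

Goibert, M. and Dohmatob, E. Adversarial robustness via label-smoothing. arXiv:1906.11567, 2019.

Householder, A. S. Unitary triangularization of a nonsymmetric matrix. *Journal of the ACM*, 5(4):339–342, 1958.

Sansone, E. The triad of failure modes and a possible way out. arXiv:2309.15420, 2023.

Sansone, E., Lebailly, T., and Tuytelaars, T. Collapse-proof non-contrastive self-supervised learning. In *ICML*, PMLR 267:52833–52860, 2025. arXiv:2410.04959.

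Szegedy, C., Vanhoucke, V., Ioffe, S., Shlens, J., and Wojna, Z. Rethinking the Inception architecture for computer vision. In *CVPR*, 2016.

## A Minima of the Loss

*Proof of Lemma 1.* The weights $r_{ij}=(p_{ij}-\epsilon)/(1-c\epsilon)$ are nonnegative, sum to one over $j$, and satisfy $\mathbf p_i=\sum_jr_{ij}\mathbf v_j$. Cross-entropy is linear in its first argument, and $CE(\mathbf v_j,\mathbf p_i')=\eta+KL(\mathbf v_j\|\mathbf p_i')$. Hence
$$\boxed{\ \mathcal L=\beta\eta+H(\mathbf q)+\frac\beta n\sum_{i,j}r_{ij}\,KL(\mathbf v_j\|\mathbf p_i')+KL(\mathbf q\|\bar{\mathbf p}).\ }$$
Gibbs' inequality gives the lower bound, with equality if and only if $\bar{\mathbf p}=\mathbf q$ and $\mathbf p_i'=\mathbf v_j$ whenever $r_{ij}>0$. The vertices are distinct, so the latter requirement says that each $i$ has a single positive weight $r_{ij}$, and that $\mathbf p_i=\mathbf p_i'=\mathbf v_j$. These are the three conditions.

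If $N_j$ of the $\mathbf p_i$ equal $\mathbf v_j$, with $\sum_jN_j=n$, then $\bar p_j=\epsilon+(1-c\epsilon)N_j/n$. The prior is thus matched exactly when $N_j=n_j$ for all $j$. The $n_j$ are nonnegative and sum to $n$, so this can be arranged exactly when they are integers. ∎

## B Embedding Theorem

*Proof of Theorem 1.* Orthogonality gives $\mathbf w_k^T\mathbf m=f/c=1$ for every $k$. Thus $\mathbf W^T\mathbf m=\mathbf 1$ and, averaging over $k$, $\|\mathbf m\|=1$. Since $\mathbf W$ is invertible, the shift property says that two vectors have the same image under $\pi$ exactly when they differ by a multiple of $\mathbf m$.

By the extrema condition, $\pi(\mathbf u_i)=\mathbf v_j$ for some $j$. By the choice of $\lambda$, also $\pi(\mathbf w_j)=\mathrm{Softmax}(\lambda\mathbf e_j)=\mathbf v_j$. So $\mathbf u_i$ and $\mathbf w_j$ have the same component orthogonal to $\mathbf m$, namely $\mathbf w_j-\mathbf m$. Both have length $\sqrt f$, so by Pythagoras' theorem their components along $\mathbf m$ agree up to sign:
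$$\boxed{\ \sqrt n\,\mathbf h_i=\mathbf u_i=(\mathbf w_j-\mathbf m)\pm\mathbf m.\ }$$
This is Eq. 5. As $\mathbf w_j-2\mathbf m=(1-\frac2c)\mathbf w_j-\frac2c\sum_{k\ne j}\mathbf w_k$, it is also Eq. 4. The index $j$ is unique because Eq. 4 makes it the position of the strictly largest coordinate of $\mathbf h_i$ in the basis of codes. ∎

## C Covariance

*Proof of Corollary 2.* Each code receives $n/c$ embeddings, and $\frac1c\sum_j\mathbf w_j\mathbf w_j^T=\mathbf I$ because $\mathbf W/\sqrt c$ is an orthogonal matrix. With $\mathbf D=\frac1c\sum_j\theta_j\mathbf w_j\mathbf w_j^T$, Eq. 5 gives
$$\mathbf H^T\mathbf H=\mathbf I-\mathbf D+\mathbf R\mathbf D\mathbf R.$$
We have $\mathbf D\mathbf m=\bar\theta\,\mathbf m+\mathbf y$, where $\mathbf y=\frac1c\sum_j(\theta_j-\bar\theta)\mathbf w_j$ is orthogonal to $\mathbf m$ and has norm $\sigma$. Substituting $\mathbf R=\mathbf I-2\mathbf m\mathbf m^T$, the terms in $\bar\theta$ cancel and we obtain
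$$\mathbf H^T\mathbf H=\mathbf I-2(\mathbf m\mathbf y^T+\mathbf y\mathbf m^T).$$
If $\sigma=0$, this is the identity. Otherwise, it has eigenvalues $1\mp2\sigma$ on the vectors $\mathbf m\pm\mathbf y/\sigma$ and is the identity on their orthogonal complement. ∎

## D Adjacency

*Proof of Corollary 3.* If neither embedding is reflected, or both are, then $\mathbf u_i^T\mathbf u_l=\mathbf w_j^T\mathbf w_k=f\delta_{jk}$, since $\mathbf R$ preserves inner products. If exactly one is reflected, say $\mathbf h_l$, then $\mathbf u_i^T\mathbf u_l=\mathbf w_j^T(\mathbf w_k-2\mathbf m)=f\delta_{jk}-2$. For uniform $\mathbf q$, Lemma 1 gives the block sizes $n_j=n/c$. ∎
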